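# THE OPTIMAL NOISE EXPONENT FOR FACTORING SEPARABLE MATRICES WITHOUT MARGINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study separable Nonnegative Matrix Factorization when nothing is assumed about the shape of the data polytope. Suppose that the data have unit diameter and lie within Euclidean distance $\epsilon$ of the convex hull of $s$ unknown columns. We give a randomized polynomial-time algorithm that selects at most $s$ columns with residual $\epsilon^{3/5}$, up to a factor polylogarithmic in $s$. The bound involves no margin, no condition number and neither matrix dimension. We prove that the exponent $3/5$ is optimal under the randomized Exponential Time Hypothesis. In the $\ell_1$ norm the optimal exponent is $1/2$. The closest earlier result reaches residual $O(\epsilon^{1/3})$ with $O(s\epsilon^{-2/3})$ columns. Our algorithm samples from the row norms of a self-representation of the data, and its analysis treats that representation as a random walk.

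***Index Terms—*** separable nonnegative matrix factorization, row sparsity, convex hull approximation, hardness of approximation

## 1. INTRODUCTION

*Nonnegative Matrix Factorization* (NMF) describes the columns of an $n\times m$ matrix $Y$ as nonnegative mixtures of a few components. It is NP-hard in general [1]. It becomes tractable under *separability*, where the components occur among the columns [2, 3]. The central question is then how well they can be selected from noisy data.

**Notation.** We write $y_j$ for the columns of $Y$, $\Delta$ for the probability simplex in $\mathbb R^m$, and $x(\mathcal A)=\sum_{i\in\mathcal A}x_i$. For a nonnegative matrix $X$, let $\nu(X)_i=\max_jx_{ij}$ and $\|X\|_{1,\infty}=\|\nu(X)\|_1$. Distances are measured in a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and $\kappa=\max_{i,j}\|y_i-y_j\|$ is the diameter of the data. Logarithms are natural.

**Definition 1** (Residual)**.** *For $\mathcal T\subseteq[m]$, let $\operatorname{res}(\mathcal T)=\max_j\operatorname{dist}(y_j,\operatorname{conv}Y_{\mathcal T})$, with $\operatorname{res}(\emptyset)=\infty$.*

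**Assumption 2** (Noisy convex hull assumption)**.** *For given $s$ and $\epsilon>0$, some set $\mathcal S$ of at most $s$ columns, called anchors, has $\operatorname{res}(\mathcal S)\le\epsilon$.*

Up to a factor of two in $\epsilon$, this is the noise model of Tran, Chin and Tran [4]. They minimize the entropy of $\nu(X)/\|\nu(X)\|_1$ over self-representations $Y\approx YX$. They show that a global minimizer reveals the anchors when $\epsilon\lesssim\rho\gamma/(\kappa s)$. Here $\rho$ separates the anchors from the other columns, and $\gamma$ separates each anchor from the hull of the other anchors. The guarantees for linear programming [3, 5, 6, 7], greedy [8, 9] and mixed-norm methods [10] also depend on a margin or a singular value. They do not apply once that quantity drops below the noise level.

The closest work without margins is due to Blum, Har-Peled and Raichel [11]. For Euclidean data with $\kappa=1$, they obtain residual $O(\epsilon^{1/3})$ with $O(s\epsilon^{-2/3})$ columns. They also obtain residual $O(\epsilon)$ with $O(s\epsilon^{-2}\log m)$ columns or, following Clarkson [12], with $O(ns\log s)$ columns. A conic version appears in [13], and exact planar algorithms appear in [14]. The first bound of [11] needs only *archetypes* [15], by which we mean $s$ points of $\operatorname{conv}Y$ whose hull is within $\epsilon$ of every column.

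In this paper, we determine the best exponent of $\epsilon$ in both models. The table takes $\kappa=1$, and tildes hide factors polylogarithmic in $s/\epsilon$.

| Model | Norm | Columns | Residual | The exponent is optimal |
|---|---|---|---|---|
| anchors | $\ell_2$ | $s$ | $\tilde O(\epsilon^{3/5})$ | in polynomial time, under randomized ETH |
| anchors | $\ell_1$ | $s$ | $\tilde O(\epsilon^{1/2})$ | in polynomial time, under randomized ETH |
| archetypes | $\ell_1,\ell_2$ | $\tilde O(s)$ | $\tilde O(\epsilon^{1/2})$ | unconditionally |

## 2. WEIGHTED ROW SAMPLING

Let $\mathcal X_j(\ell)=\{x\in\Delta:\|y_j-Yx\|\le\ell\}$. A matrix $X$ is *$\ell$-feasible* if $x_j\in\mathcal X_j(\ell)$ for all $j$. Minimizing $\|X\|_{1,\infty}$ over such matrices is the usual convex relaxation of row sparsity [16, 17]. We weight the entries in this relaxation, and we sample rows instead of keeping the largest ones.

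Put
$$H=\lceil24\log(24s)\rceil,\qquad b=32H^2,\qquad \ell=2b\epsilon,$$
and define
$$c_{ij}=\max\{x_i:x\in\mathcal X_j(\ell)\},\qquad \mathcal M_i=\{j:c_{ij}\ge1/2\}.\tag{1}$$
Thus $c_{ij}$ is the largest share that column $i$ can have in a representation of column $j$. Given a set $\mathcal U$ of rows that may be used free of charge, our model is
$$\min_{X,\ \nu\ge0}\ \|\nu\|_1\quad\text{s.t.}\quad X\text{ is }\ell\text{-feasible},\quad x_{ij}\le c_{ij}\nu_i\ \ (i\notin\mathcal U,\ j\in[m]).\tag{2}$$

**Algorithm 1** Weighted Row Sampling

**input:** $Y$, $s$, $\epsilon$.
**output:** a set $\mathcal T$ of at most $s$ columns.

1. Compute (1), and set $\mathcal F=\mathcal U=\emptyset$.
2. While some $i$ has $\operatorname{res}\big([m]\setminus(\mathcal M_i\setminus\mathcal U)\big)>\epsilon$, add $i$ to $\mathcal F$ and replace $\mathcal U$ by $\mathcal U\cup\mathcal M_i$.
3. Find an optimal solution $(X,\nu)$ of (2).
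4. Return $\mathcal F$ together with $s-|\mathcal F|$ independent draws from $\nu/\|\nu\|_1$. Make no draws if $\nu=0$.

Step 2 adapts the robust loners of [3] and the center-capturing vertices of [18].

In $\ell_1$, all the required quantities are given by linear programs. In $\ell_2$, we run the algorithm in the norm whose unit ball is
$$\Big\{x:\sum_i\max_{k\in\mathbb Z,\,|k|\le n}(2kx_i/n-k^2/n^2)\le1\Big\}.$$
This ball lies between the Euclidean balls of radii $1$ and $2$, and it has a linear description of polynomial size. The substitution changes only constants, so the algorithm takes polynomial time in both cases.

## 3. THEORETICAL GUARANTEES

The norm enters through a single parameter $\alpha\in[0,1/2]$. We require that i.i.d. random vectors with $\|\xi_a\|\le1$ satisfy
$$\mathbb E\Big\|\frac1N\sum_{a=1}^N\xi_a-\mathbb E\xi_1\Big\|\le2N^{-\alpha}.\tag{3}$$
This holds with $\alpha=0$ in every norm. It holds with $\alpha=1/2$ in $\ell_2$ and in the substitute above, by the variance computation in Maurey's method [19]. Constants in this section are absolute.

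**Theorem 3.** *Under Assumption 2, Algorithm 1 returns at most $s$ columns, and with probability at least $0.9$,*
$$\operatorname{res}(\mathcal T)=O\Big(\kappa\log(2s)\Big(\frac{\epsilon\log^2(2s)}{\kappa}\Big)^{\frac{1+\alpha}{2+\alpha}}\Big).\tag{4}$$
*This is $O(\kappa^{2/5}\epsilon^{3/5}\log^{11/5}(2s))$ in $\ell_2$, and $O(\sqrt{\kappa\epsilon}\,\log^2(2s))$ in every norm.*

The second guarantee does not require anchors.

**Theorem 4.** *Let $X$ be $\epsilon$-feasible with $\|X\|_{1,\infty}\le s$, and let $\lambda\ge\max\{6,\log(\kappa/\epsilon)\}$. With probability at least $0.9$, a set of $O(\lambda s\log(2s)\log(2m))$ independent draws from $\nu(X)/\|\nu(X)\|_1$ has residual*
$$O\big(\log(2s)\,(\sqrt{\kappa\epsilon/\lambda^{\alpha}}+\epsilon)\big).$$
*If $s$ archetypes exist, then such an $X$ exists, and $\log(2m)$ can be replaced by $\log(2s)$.*

Since $\nu(X)_i\le1$, the row entropy of [4] is at least $\log\|X\|_{1,\infty}$. Theorem 4 therefore applies to every feasible point of that model with entropy at most $\log s$, whether or not it is optimal.

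The idea behind both theorems is as follows. A feasible matrix defines a random walk on the columns, whose mean drifts by at most $t\ell$ in $t$ steps. We find a region in which the walk spends much of its time, and follow each sampled column until the walk returns there. Returning walks are controlled by nonnegativity alone. Only the walks that stop before returning cause sampling error, and their mass is about $1/t$. The weights in (2) effectively supply $t$ samples, which reduces that error to $t^{-1-\alpha}$. Balancing $t\epsilon$ against $t^{-3/2}$ gives the exponent $3/5$.

We prove three lemmas first. A *depth vector* has entries
$$g_i=\max_ju^{\mathsf T}y_j-u^{\mathsf T}y_i$$
for some $u$ with $\|u\|_*\le1$. Note that $0\le g_i\le\kappa$. By translation, we assume that $y_1=0$.

**Lemma 5.** *For any $\ell\ge0$, the following hold.*

*(a) $\operatorname{res}(\mathcal T)=\max_g\min_{i\in\mathcal T}g_i$, where $g$ ranges over the depth vectors.*

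*(b) If $x\in\mathcal X_j(\ell)$, then $|g^{\mathsf T}x-g_j|\le\ell$. In particular, the shares (1) satisfy $c_{ij}g_i\le g_j+\ell$.*

*(c) Let $I_0,I_1,\dots$ be a walk whose step from $j$, given the past, has law in $\mathcal X_j(\ell)$. For a stopping time $\sigma$ of finite mean, both $\|\mathbb Ey_{I_\sigma}-\mathbb Ey_{I_0}\|$ and $|\mathbb Eg_{I_\sigma}-\mathbb Eg_{I_0}|$ are at most $\ell\,\mathbb E\sigma$.*

*Proof.* Part (a) is the separation theorem, and (b) follows from the definitions. For (c), sum the conditional mean increments up to time $\sigma$. □

**Lemma 6.** *Under Assumption 2, Step 2 ends with $|\mathcal F|\le s$, and the value of (2) is at most $2(s-|\mathcal F|)/b$.*

*Proof.* Whenever the loop condition holds, $\mathcal M_i\setminus\mathcal U$ contains an anchor. Each iteration thus puts a new anchor into $\mathcal U$, so $|\mathcal S\setminus\mathcal U|\le s-|\mathcal F|$.

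For every $j$, fix $z_j\in\mathcal X_j(\epsilon)$ supported on $\mathcal S$. When the loop ends, each $k\in\mathcal S\setminus\mathcal U$ also has a representation $z'_k\in\mathcal X_k(\epsilon)$ vanishing on $\mathcal M_k\setminus\mathcal U$. Consider the walk from $j$ that alternates between the steps $z$ and $z'$, beginning with $z$, and stays put once it is in $\mathcal U$. At odd times it lies in $\mathcal S\cup\mathcal U$.

Fix $k\in\mathcal S\setminus\mathcal U$, and count the visits to $k$ at odd times before $2b$. Stop the walk at the first such visit, or at time $2b$ if there is none. By Lemma 5(c), the stopped law lies in $\mathcal X_j(\ell)$. A visit therefore occurs with probability at most $c_{kj}$.

After a visit, the walk moves into $\mathcal U$ or to some $j'$ with $c_{kj'}<1/2$. By the same argument, it returns with probability less than $1/2$. The expected number of visits is thus at most $2c_{kj}$.

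Let $x_j$ be the average of the laws at times $1,3,\dots,2b-1$. Then $x_j\in\mathcal X_j(\ell)$ and $x_{kj}\le2c_{kj}/b$. Taking $\nu=2/b$ on $\mathcal S\setminus\mathcal U$ and zero elsewhere gives a feasible point of (2). □

The next lemma is the main ingredient.

**Lemma 7.** *Let $t,\lambda\ge6$, let $\mathcal A\subseteq[m]$, and let $\mu\ge0$ satisfy $0<\|\mu\|_1\le s$. Let $W$ be $\ell$-feasible for some $\ell\geq 0$. Suppose that $0\le W'\le W$ satisfies*
$$w'_{ij}\le\mu_i,\qquad3\|w'_j\|_1+\tfrac t2\,w_j(\mathcal A)\ge1\qquad\text{for all }i,j.\tag{5}$$
*Fix $x\in\Delta$, and let $\mathcal T$ consist of at least $4H\lambda\|\mu\|_1$ independent draws from $\mu/\|\mu\|_1$. With probability at least $1/2$, all depth vectors simultaneously satisfy*
$$\min_{i\in\mathcal A\cup\mathcal T}g_i\le O(H)\Big(g^{\mathsf T}x+t\ell+\kappa e^{-\lambda}+\frac{\kappa}{t\lambda^\alpha}\Big).\tag{6}$$

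*Proof.* Write $L_g=g^{\mathsf T}x+t\ell$. Run the walk $W$ from $I_0\sim x$, and *mark* a step from $j$ to $i$ with probability $w'_{ij}/w_{ij}$. After each step, toss an independent coin that stops the walk with probability $1/t$. The number of steps $\zeta$ has mean $t$.

*Step 1: the walk reaches $\mathcal A$ or makes many marked steps.* Let $\sigma\ge1$ be the first positive time at which the unstopped walk is in $\mathcal A$, and put $\zeta'=\min\{\zeta,\sigma\}$. If $\Pr(\sigma\le\zeta)\ge1/2$, Lemma 5(c) at time $\zeta'$ gives $\min_{\mathcal A}g\le2L_g$, and we are done.

Otherwise,
$$\mathbb E\zeta'=t\Pr(\zeta\le\sigma)\ge t/2,\qquad \mathbb E\sum_{a=1}^{\zeta'}w_{I_{a-1}}(\mathcal A)=\Pr(\sigma\le\zeta)<1/2.$$
Summing the second inequality in (5) along the walk shows that the expected number of marked steps is at least $t/12$.

Let $G_i$ be the expected number of marked arrivals at $i$ up to time $\zeta$. Then $t/12\le\|G\|_1\le t$ and $G_i\le t\mu_i$. Moreover,
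$$g^{\mathsf T}G\le\sum_{a\ge1}(1-1/t)^{a-1}(g^{\mathsf T}x+a\ell)=tL_g.$$

*Step 2: a frequently visited region.* For $r>0$, let $\mathcal D_r=\{i:\mu_i>0,\ G_i\ge r\mu_i\}$. We have $\int_0^t\mu(\mathcal D_r)\,dr=\|G\|_1\ge t/12$, and the range $r\le t/(24s)$ contributes at most $t/24$. Since $H\ge24\log(24s)$, some $r\in[t/(24s),t]$ satisfies $r\mu(\mathcal D_r)\ge t/H$.

Put $\mathcal D=\mathcal D_r$. Let $\phi=(2H/t)G$ on $\mathcal D$, and let $\phi$ vanish elsewhere. Then
$$\mu(\mathcal D)\ge\frac1H,\qquad \phi_i\ge\frac{2\mu_i}{\mu(\mathcal D)}\ \ (i\in\mathcal D),\qquad\|\phi\|_1\le2H,\qquad g^{\mathsf T}\phi\le2HL_g.\tag{7}$$

*Step 3: excursions.* An excursion from $i\in\mathcal D$ begins with a coin toss. It runs until the next marked arrival in $\mathcal D$, or until the coin stops it. Let $\tau_i$ be its expected number of steps. Write the law of its endpoint as $p_i+q_i$, where $p_i$ accounts for marked arrivals and $q_i$ for stops. Lemma 5(c) gives
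$$g_i\le\tau_i\ell+g^{\mathsf T}p_i+g^{\mathsf T}q_i.\tag{8}$$
By (5), we have $p_i\le\tau_i\mu$ entrywise. The expected number of tosses is $\tau_i+\|q_i\|_1$, so $\|q_i\|_1=\tau_i/(t-1)$.

Each marked arrival of the original walk in $\mathcal D$ starts one excursion, and these excursions are disjoint. The Markov property therefore gives
$$\sum_i\phi_i\tau_i\le2H,\qquad\sum_i\phi_ip_i\le\phi,\qquad\sum_i\phi_i\,g^{\mathsf T}q_i\le\frac{2H}t\,\mathbb Eg_{I_\zeta}\le HL_g.\tag{9}$$
Let $\mathcal D'=\{i\in\mathcal D:\tau_i\le2H\}$. By (7), (9) and Markov's inequality, $\mu(\mathcal D')\ge\mu(\mathcal D)/2$. The normalized restriction $\pi$ of $\mu$ to $\mathcal D'$ thus satisfies $\pi\le\phi$.

*Step 4: sampling.* The number $N$ of draws in $\mathcal D'$ has mean at least $2H\lambda\mu(\mathcal D)\ge12$. By Chernoff's bound, with probability at least $3/4$,
$$N\ge H\lambda\mu(\mathcal D)\ge\lambda.$$
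Condition on such a value of $N$. These draws are then i.i.d. with law $\pi$. Let $\bar p$ and $\bar q$ be the averages of their vectors $p_i$ and $q_i$. By (9), we have $\mathbb E\bar p\le\phi$ and $g^{\mathsf T}\mathbb E\bar q\le HL_g$. Averaging (8) over the draws yields
$$\min_{\mathcal T}g\le2H\ell+7HL_g+E,$$
where
$$E=\kappa\|(\bar p-3\phi)_+\|_1+\kappa\,|\mathbf 1^{\mathsf T}(\bar q-\mathbb E\bar q)|+\|Y(\bar q-\mathbb E\bar q)\|$$
does not depend on $g$.

On $\mathcal D'$ we have $\|q_i\|_1\le4H/t$ and $\|Yq_i\|\le4H\kappa/t$. By (3), the last two terms of $E$ have expectation $O(H\kappa/(t\lambda^\alpha))$.

For the first term, (7) gives $p_i\le H\mu(\mathcal D)\phi$ for $i\in\mathcal D'$. Put $\lambda'=N/(H\mu(\mathcal D))\ge\lambda$. For each coordinate $j\in\mathcal D$, the variable $\xi=\lambda'\bar p_j/\phi_j$ is a sum of independent $[0,1]$ variables, and $\mathbb E\xi\le\lambda'$. Hence
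$$\mathbb E(\xi-3\lambda')_+\le\mathbb Ee^{\xi-3\lambda'}\le e^{(e-4)\lambda'}\le e^{-\lambda}.$$
Multiplying by $\phi_j/\lambda'$ and summing gives $\mathbb E\|(\bar p-3\phi)_+\|_1\le2He^{-\lambda}$.

Finally, $E\le4\,\mathbb EE$ with conditional probability at least $3/4$. Thus (6) holds with probability at least $9/16$. □

**Proof of Theorem 3.** The size bound follows from Lemma 6. Every $j\in\mathcal U$ lies in $\mathcal M_i$ for some $i\in\mathcal F$, so Lemma 5(b) gives
$$\min_{\mathcal F}g\le2\min_{\mathcal U}g+2\ell.\tag{10}$$
Put $t=(\kappa/\ell)^{1/(2+\alpha)}$. The right side of (4) is of order $Ht\ell$. We may assume $t\ge6$, since otherwise (4) follows from $\operatorname{res}(\mathcal T)\le\kappa$.

Suppose first that $\|\nu\|_1\le1/3$. Then $x_j(\mathcal U)\ge2/3$ for all $j$. Choosing $j$ with $g_j=0$ gives $\min_{\mathcal U}g\le3\ell/2$, and (10) finishes this case.

Otherwise, Lemma 6 shows that there are at least $16H^2\|\nu\|_1\ge H$ draws. Split them into $H$ batches, each of size at least $8H\|\nu\|_1$. Let $\mathcal T_0$ be the first batch, and set
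$$\mathcal A=\mathcal U\cup\mathcal T_0,\qquad\mu=2\nu/t.$$
For an anchor $k$, call $i\notin\mathcal U$ *light* if $c_{ik}<2/t$, and *heavy* otherwise. We choose $v_k\in\mathcal X_k(\ell)$ and $0\le v'_k\le v_k$ by the first applicable rule.

- If $x_k$ has light mass at least $1/3$, let $v_k=x_k$ and let $v'_k$ be its light part. Then $v'_k\le\mu$ by (2).
- If $x_k(\mathcal U)\ge1/3$, let $v_k=x_k$ and $v'_k=0$.
- Otherwise, the heavy indices have $x_k$-mass, and hence $\nu$-mass, at least $1/3$. With probability at least $1-e^{-8H/3}$, the batch $\mathcal T_0$ contains a heavy index $i$. Let $v_k$ attain the maximum defining $c_{ik}$, and let $v'_k=0$.

With probability at least $0.99$, these choices are possible for all anchors. Condition on such a first batch. In every case,
$$3\|v'_k\|_1+\tfrac t2v_k(\mathcal A)\ge1.$$
With $z_j$ as in Lemma 6, define $w_j=\sum_kz_{kj}v_k$ and $w'_j=\sum_kz_{kj}v'_k$. Then $W$ is $2\ell$-feasible, $\|\mu\|_1\le s$, and (5) holds.

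Apply Lemma 7 with $\lambda=t$ to each remaining batch, taking $x$ to be the point mass at an anchor. Except with probability $s2^{1-H}\le0.01$, every anchor has a successful batch. Every depth vector has an anchor $k$ with $g_k\le\epsilon$, so
$$\min_{\mathcal U\cup\mathcal T}g\le O(H)\big(t\ell+\kappa e^{-t}+\kappa t^{-1-\alpha}\big)=O(Ht\ell).$$
Inequality (10) and Lemma 5(a) now give (4). □

**Proof of Theorem 4.** Use Lemma 7 with
$$W=W'=X,\quad \mathcal A=\emptyset,\quad \mu=\nu(X),\quad \ell=\epsilon,\quad t=6+\sqrt{\kappa/(\epsilon\lambda^\alpha)}.$$
Take $O(\log(2m))$ batches of $\lceil4H\lambda s\rceil$ draws. With probability at least $0.9$, every starting column has a successful batch. Starting at a column with $g_j=0$ gives the stated residual.

Now let $Yb_1,\dots,Yb_s$ be archetypes, with $b_k\in\Delta$, and let $Z$ hold the mixing coefficients of the columns. Then $X=BZ$ is $\epsilon$-feasible, and $\|X\|_{1,\infty}\le\sum_{i,k}b_{ik}=s$. Every depth vector has $g^{\mathsf T}b_k\le\epsilon$ for some $k$. Only the $s$ starting distributions $b_k$ are therefore needed. □

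The cube-root bound of [11] has no logarithmic factor. A regularized form of its greedy rule keeps this feature and needs no extra columns.

**Proposition 8.** *In $\ell_2$, if $s$ archetypes exist, then at most $s$ columns with residual at most $8\kappa^{2/3}\epsilon^{1/3}$ can be found in polynomial time.*

*Proof.* We may take $\kappa=1$ and $\epsilon\le1$. Put $r=\epsilon^{1/3}$. While $\operatorname{res}(\mathcal T)>8r$, find $u$ with $\|u\|\le1$ whose depth vector exceeds $7r$ on $\mathcal T$. Add a column $y$ maximizing $f(y)=u^{\mathsf T}y+r\|y\|^2$. Its depth is at most $r$, so it is more than $6r$ away from every earlier choice.

Let $\bar y=\sum_kz_ka_k$ be a mixture of archetypes within $\epsilon$ of $y$. The function $f$ is convex and $3$-Lipschitz on the unit ball, so
$$r\sum_kz_k\|a_k-\bar y\|^2=\sum_kz_kf(a_k)-f(\bar y)\le f(y)-f(\bar y)\le3\epsilon.$$
Thus $y$ is within $\sqrt3\,r+\epsilon\le3r$ of an archetype. Different choices correspond to different archetypes. □

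## 4. MATCHING LOWER BOUNDS

In this section, the norm is $\ell_1$ with $\alpha=0$, or $\ell_2$ with $\alpha=1/2$. The *randomized Exponential Time Hypothesis* (ETH) asserts that, for some $c>0$, no bounded-error algorithm solves 3SAT on $N$ variables in time $O(2^{cN})$. Residuals and diameters are invariant under translation, so both theorems below hold for nonnegative matrices.

**Theorem 9.** *Assume randomized ETH, and fix $\chi,C>0$. No randomized polynomial-time algorithm returns, on every input satisfying Assumption 2 and with probability at least $2/3$, at most $s$ columns with residual at most*
$$C\kappa\,(\epsilon/\kappa)^{\frac{1+\alpha}{2+\alpha}+\chi}\log^C(2s).$$

**Theorem 10.** *For every integer $\beta\ge1$, there are instances with $s$ archetypes, arbitrarily small $\epsilon$, $1\le\kappa\le4$ and $s\le\operatorname{poly}(\beta/\epsilon)$, in which every set of $\beta s$ columns has residual $\Omega(\sqrt{\epsilon/\beta^\alpha})$.*

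Both proofs use one construction. Its inputs are a finite set $V$, positive integers $q,w,N$, rationals $\tau\ge1/q$ and $0<\eta\le1/(3w)$, and an indexed family $\mathcal R$ of nonnegative integer $V\times q$ matrices. The entries of each member sum to at most $w$. Put
$$\delta=\eta/\lceil(Nw)^\alpha\rceil,\qquad\mathcal E=(V\times[q])\sqcup[N+1],\qquad d=1+|\mathcal E|+|V|.$$
We regard the members of $\mathcal R$ as vectors in $\mathbb R^{\mathcal E}$. The $N+1$ remaining unit vectors of $\mathbb R^{\mathcal E}$ are called *decoys*. Add further coordinates with unit vectors $a_0,a_1,\dots,a_d$. The matrix $Y$ has two kinds of columns.

- The $d$ *shared* columns are $0$, the unit vectors of $\mathbb R^{\mathcal E}$, and
$$f_v=\frac1q\Big(\frac{\delta}{\eta\tau}a_0-\sum_{c=1}^qe_{v,c}\Big),\qquad v\in V.$$
- For each $z\in[d]$, *group* $z$ has the column $\delta a_z+\eta R$ for every member or decoy $R$.

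All columns have $\ell_1$ norm at most $2$, and $1\le\kappa\le4$.

**Lemma 11.** *(a) Let $\bar R$ be a convex combination of members with $\|\bar R\|_{1,\infty}\le w/q$. Then every column of group $z$ is within $\delta(3\eta w+w/(q\tau))$ of the hull of the shared columns and the point $\delta a_z+\eta\bar R$.*

*(b) Suppose that every convex combination of at most $N$ members has $\|\cdot\|_{1,\infty}\ge\tau$. Then every set of at most $Nd$ columns has residual at least $\delta/3$.*

*Proof.* (a) Let $\mu_v=\max_c\bar R_{vc}$, and let $\hat R$ be the matrix whose row $v$ is constantly $\mu_v$. The entries of $\hat R$ sum to at most $w$. Put $\omega=3\eta w\le1$. For a member or decoy $R$, the vector $\xi=R+\hat R-(1-\omega)\bar R$ is nonnegative with sum at most $2w$. We have
$$(1-\omega)(\delta a_z+\eta\bar R)+\sum_v\eta q\mu_vf_v+\sum_{i\in\mathcal E}\eta\xi_ie_i=(1-\omega)\delta a_z+\eta R+\frac\delta\tau\|\bar R\|_{1,\infty}\,a_0.$$
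The weights on the left sum to at most one, and the rest can be placed on the column $0$. The right side is within the stated distance of $\delta a_z+\eta R$.

(b) Some group $z$ contains at most $N$ selected columns. For $R\ge0$, the norm $\|R\|_{1,\infty}$ is the maximum of $\langle\psi,R\rangle$ over $\psi\ge0$ with row sums at most one. By the minimax theorem, some $\psi\ge0$ with row sums at most $1/\tau$ has $\langle\psi,R\rangle\ge1$ for all members selected in group $z$.

Set $\psi$ to zero outside their supports, and cap its entries at one. The inequalities persist because the members have integer entries. Extend $\psi$ by one on the decoys selected in group $z$, and by zero on the other decoys. At most $Nw$ entries are nonzero, so $\|\psi\|_*\le(Nw)^\alpha$.

The vector $u=a_z-a_0-(\delta/\eta)\psi$ has $\|u\|_*\le3$. It is nonpositive on the shared columns, on the other groups, and on the selected columns of group $z$. It takes the value $\delta$ on an unselected decoy column of group $z$. □

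It remains to construct families for which the two cases of Lemma 11 are hard to distinguish. We use the following standard consequence of sparsification [20] and Dinur's quasilinear PCP theorem [21].

*There is a constant $\gamma>0$ with the following property. Consider bipartite two-variable constraint systems with $M$ constraints, bounded degree, bounded alphabet and no isolated variables. Under randomized ETH, no bounded-error algorithm with running time $2^{O(M^{0.9})}$ distinguishes satisfiable systems (YES) from systems in which every assignment violates at least $2\gamma M$ constraints (NO).*

**Lemma 12.** *Fix an integer $r\ge3$, and put $q=M^{r^2}$, $w=16M^{r+1}$ and $|V|=8qM$. In randomized time $2^{O(M^{0.9})}$, one can construct a family $\mathcal R$ as above such that, with probability $1-o(1)$:*

- *in the YES case, the average of some $q$ members has $\|\cdot\|_{1,\infty}\le w/q$;*
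- *in the NO case, every convex combination of at most $2q$ members has $\|\cdot\|_{1,\infty}\ge1/w$.*

Steps 1 and 2 below follow the ideas of birthday repetition and subsampling for free games [22], using a fingerprint argument in the style of [23]. Step 4 uses the greedy restriction to a spread distribution familiar from [24].

*Proof.* Throughout, $M$ is sufficiently large.

*Step 1: blocks and tests.* Assign the variables on each side independently and uniformly to $K=\lceil M^{1/5}\rceil$ blocks. With probability $1-o(1)$, every block has at most $2M/K$ variables, and every left–right pair of blocks has at most $2M/K^2$ constraints. Indeed, bounded degree makes the variance of each count at most a constant times its mean. Chebyshev's inequality and a union bound then give failure probability $O(K^4/M)$. We abort on failure.

A *label* is a block together with an assignment to its variables. There are $2^{O(M^{0.8})}\le2^M$ labels. A left and a right label are *compatible* if they violate no constraint. In the NO case, any choice of one label per block leaves at least a $\gamma$ fraction of the left–right pairs incompatible.

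Draw $q$ independent *tests*. Each is the set of blocks obtained from $k=\lceil\log^3M\rceil$ independent uniform draws on each side. An *option* $(c,A)$ consists of a test $c$ and a set $A$ of compatible labels, one on each block of $c$. There are at most $q2^{O(kM/K)}=2^{O(M^{0.9})}$ options. A set $\mathcal L$ of labels *covers* $c$ if some option $(c,A)$ has $A\subseteq\mathcal L$.

*Step 2: few labels cover few tests.* We claim that in the NO case, with probability $1-o(1)$,
$$\text{every set }\mathcal L\text{ of labels covers at most }2M|\mathcal L|\text{ tests.}\tag{11}$$
It suffices to consider $1\le|\mathcal L|\le q$. Fix such a set.

For a set $J\subseteq\mathcal L$ of left labels and a right block $B$, let $n_J(B)$ count the labels of $\mathcal L$ on $B$ that are compatible with all of $J$. The *loss* of a left label $a$ is the average over $B$ of $1-n_{J\cup\{a\}}(B)/n_J(B)$, where terms with $n_J(B)=0$ count as zero. Call a right block *dead* if $n_J(B)=0$. Call a left block dead if it has no label in $\mathcal L$ of loss at most $\gamma/4$.

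For every $J$, at least a $\gamma/4$ fraction of one side is dead. Otherwise, give each live left block a label of small loss, and each live right block a uniformly random label counted by $n_J$. The expected fraction of incompatible pairs would be at most $3\gamma/4$, which is impossible. A random test therefore avoids all dead blocks with probability at most $(1-\gamma/4)^k$.

Suppose that $\mathcal L$ covers a test through $A$. Starting from $J=\emptyset$, repeatedly add a left label of $A$ whose loss exceeds $\gamma/4$. Consider the average of $\log(1+n_J(B))$ over $B$, which lies in $[0,\log(1+q)]$. Each addition lowers it by at least $\gamma/8$, because
$$\log\frac{1+x}{1+x'}\ge\frac12\Big(1-\frac{x'}x\Big)\qquad(x\ge1,\ 0\le x'\le x).$$
The process ends with $|J|=O(\log q)$, and then no block of the test is dead. By a union bound over $J$, the set $\mathcal L$ covers a random test with probability at most
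$$(q+1)^{O(\log q)}(1-\gamma/4)^k\le1/(2q).$$
It thus covers $2M|\mathcal L|$ or more tests with probability at most $2^{-2M|\mathcal L|}$. There are at most $2^{Ml}$ sets of $l$ labels, and (11) follows.

*Step 3: the family.* A *feature* is a pair $(\sigma,a)$, where $\sigma$ is a set of at most $r$ labels and $a$ is a label. It *occurs* in $A$ if $\sigma\cup\{a\}\subseteq A$. There are at most $2^M$ features, and at most $(2k+1)^{r+1}\le M$ occur in any option.

Give each feature $M$ independent uniform *images* in $V$. The probability that some $l\le2qM$ features have at most $l$ images in total is at most
$$\sum_{l\ge1}2^{Ml}|V|^l4^{-Ml}=o(1).$$
By Hall's theorem, we may assume that any $2qM$ or fewer features have distinct representatives among their images.

Each option $(c,A)$ defines a member of $\mathcal R$ supported on column $c$. Its entry in row $v$ counts the features occurring in $A$ that have $v$ as an image. Its entries sum to at most $M^2\le w$.

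In the YES case, restrict one satisfying assignment to each of the $q$ tests. These options involve at most $(2K+1)^{r+1}\le M^r$ features altogether. Each feature contributes at most $M/q$ to the norm of their average. That norm is thus at most $w/q$.

*Step 4: the NO case.* Take a convex combination $\bar R$ of at most $2q$ members. Let $\lambda_c(\sigma)$ be the total weight of the options $(c,A)$ with $\sigma\subseteq A$, and put $\mu(\sigma,a)=\max_c\lambda_c(\sigma\cup\{a\})$. Distinct representatives for the occurring features give
$$\|\bar R\|_{1,\infty}\ge\sum_{(\sigma,a)}\mu(\sigma,a).\tag{12}$$

Call an option *large* if its weight is at least $1/(4q)$. Large options have total weight at least $1/2$. Put $\theta=(4q)^{-1/r}$. For a large option $(c,A)$, start from $\sigma=\emptyset$, and keep adding a label $a\in A$ with $\lambda_c(\sigma\cup\{a\})<\theta\lambda_c(\sigma)$ while one exists. Since $\lambda_c(\sigma)\ge1/(4q)$ throughout, fewer than $r$ labels are added. Call the final set the *stem* of the option.

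Let $\mathcal C_\sigma$ be the set of tests that have a large option with stem $\sigma$. Then
$$\sum_\sigma\sum_{c\in\mathcal C_\sigma}\lambda_c(\sigma)\ge1/2.$$
For $x>0$, the set $\{a:\mu(\sigma,a)\ge\theta x\}$ covers every $c\in\mathcal C_\sigma$ with $\lambda_c(\sigma)\ge x$. Applying (11) and integrating over $x$ gives
$$\sum_{c\in\mathcal C_\sigma}\lambda_c(\sigma)\le\frac{2M}\theta\sum_a\mu(\sigma,a).$$
Summing over $\sigma$ and using (12), we obtain $\|\bar R\|_{1,\infty}\ge\theta/(4M)\ge1/w$. □

**Proof of Theorem 9.** We may assume $\chi\le2/5$. Fix an integer $r>3/\chi$, and take the family of Lemma 12. For large $M$, we have $w\le q^{2/r}$. Use the construction with $N=2q$, $\tau=1/w$ and $\eta=1/q$, and set
$$s=2qd,\qquad\epsilon=4\delta w^2/q.$$
Then $s=\operatorname{poly}(q)$, the matrix has size $2^{O(M^{0.9})}$, and
$$q^{-1-\alpha}/(3w)\le\delta\le q^{-1-\alpha}.$$

In the NO case, every set of at most $s$ columns has residual at least $\delta/3$, by Lemma 11(b).

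In the YES case, Lemma 11(a) shows that the shared columns, together with $q$ columns from each group, satisfy Assumption 2. Since $\epsilon\le4w^2q^{-2-\alpha}$, the supposed algorithm would return a set with residual
$$O\big(w^2q^{-1-\alpha-2\chi}\log^Cq\big)=\delta\cdot O\big(q^{6/r-2\chi}\log^Cq\big)=o(\delta).$$
Running the algorithm and estimating the residual of its output would distinguish the two cases in time $2^{O(M^{0.9})}$. This contradicts randomized ETH. □

**Proof of Theorem 10.** Let $|V|=1$, $w=1$, $N=2\beta$ and $\tau=1/N$. Let $1/\eta\ge3$ be an integer, put $q=N/\eta$, and let $\mathcal R$ consist of the $q$ unit row vectors. Their average has $\|\cdot\|_{1,\infty}=1/q$, while every convex combination of $N$ of them has norm at least $1/N$.

By Lemma 11(a), there are $s=2d$ archetypes at noise level $\epsilon=4\eta\delta=4\delta^2\lceil N^\alpha\rceil$. By Lemma 11(b), any $\beta s=Nd$ columns have residual at least $\delta/3=\Omega(\sqrt{\epsilon/\beta^\alpha})$. Letting $\eta$ decrease makes $\epsilon$ arbitrarily small. □

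## 5. CONCLUSION

We have determined the noise exponent of polynomial-time separable NMF without margins. Allowing factors polylogarithmic in the rank, and assuming randomized ETH for the lower bound, it is $3/5$ in $\ell_2$ and $1/2$ in $\ell_1$. Sampling from the normalized row norms of a weighted self-representation attains both exponents. When the components need not occur in the data, the exponent is $1/2$, with a polylogarithmic factor more columns.

Our hard instances have far more columns than anchors, and we have not optimized the logarithmic factors. It remains open whether the dependence on $s$ in Theorem 3 can be removed entirely.
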